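\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B^d}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title{Minimax Dynamic Regret of One-Point Risk-Averse Learning with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-averse learner often has to act long before it sees the outcome of its earlier actions. We study online minimization of Conditional Value at Risk (CVaR) from delayed batches of function values, with regret measured against the per-round optimal decisions. Let $T$ be the horizon, $P$ a bound on the path length of these decisions, $\bar d$ the maximum delay, $D$ the total delay, and $T^a$ the batch size. With one queried action per round, we show that the minimax dynamic regret is
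\[
T^{1-a/2}+\sqrt T+T^{2/3}P^{1/3}+\min\big\{\bar d(1+P),\sqrt{D(1+P)},T\big\},
\]
up to factors polynomial in the dimension and in $\log T$. The upper bound holds with high probability and requires neither smoothness nor strong convexity. The previous guarantee for this problem is of order at least $T^{1-\min\{1,a\}/4}\sqrt{1+\bar dP}$. In particular, a bounded delay has an additive cost that depends on the horizon only through logarithms, whereas earlier bounds for Lipschitz convex losses contain $\sqrt{\bar dT(1+P)}$ even with gradient feedback. We also improve the two-point bound. The algorithms are explicit, but we do not claim that they run in polynomial time.
\end{abstract}

\section{Introduction}
An online learner chooses a sequence of decisions while the cost that evaluates them keeps changing. Its dynamic regret is the excess cost over a moving benchmark, and the difficulty of the task is commonly measured by the path length of that benchmark \cite{zinkevich}. The benchmark in this paper is the sequence of per-round optimal decisions.

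When rare large losses matter, the expected cost is replaced by a risk measure such as CVaR \cite{ru}. Existing zeroth-order methods estimate CVaR from a batch of samples and insert the estimate into the gradient estimator of \cite{fkm}; see \cite{games,source,distributed}. In these analyses the estimation error is divided by the smoothing radius, so batches of size $T^a$ contribute $T^{1-a/4}$ to the regret.

Wang, Wang, Hirche, and Johansson \cite{source} introduced the version of this problem in which batches arrive late and out of order. With $P_T$ the path length, $\bar d$ the maximum delay, and $D_T$ a cumulative delay, their one-point bound \cite[Theorem~1 and Remark~1]{source} and two-point bound \cite[Theorem~2]{source} are, respectively,
\begin{align}
&\tO\big((T+D_T)^{1-\min\{1,a\}/4}\sqrt{1+\bar dP_T}+\bar d\big),\label{eq:old1}\\
&\tO\big((T^{1-a/4}+\sqrt{T+D_T})\sqrt{1+\bar dP_T}+\bar d\big).\label{eq:old2}
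\end{align}

More is known for risk-neutral convex losses. Without delay, \cite{zhao} obtains one-point dynamic regret $T^{3/4}\sqrt{1+P_T}$, and \cite{liu} obtains $\sqrt T+T^{2/3}P_T^{1/3}$ in expectation with a method that does not run in polynomial time. With total delay $D$, \cite{rar} obtains one-point static regret $T^{3/4}+\sqrt D$, and \cite{wan} obtains one-point dynamic regret $(T^{3/4}+\sqrt D)\sqrt{1+P_T}$. Gradient feedback gives $\sqrt{(T+D)(1+P_T)}$ \cite{wan,qiu}. For a constant delay $\bar d$, these delayed dynamic bounds contain $\sqrt{\bar dT(1+P_T)}$, which is unavoidable against \emph{arbitrary} comparators \cite{wan}. Against per-round minimizers, horizon-free bounds are known under additional regularity. The work \cite{yang} treats smooth losses with vanishing gradients at the minimizers. Closest to our delay term, \cite{lara} treats delayed gradients under the condition $\|\nabla f_t\|^2=\mathcal O(f_t-\min f_t)$. This condition fails for linear losses and for losses with a kink at the optimum.

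This paper determines the minimax one-point regret under the assumptions of \cite{source}, for fixed dimension and up to logarithms. Theorem~\ref{thm:one} replaces \eqref{eq:old1} by
\begin{equation}\label{eq:new}
\tO\big(T^{1-a/2}+\sqrt T+T^{2/3}P_T^{1/3}+\bar d(1+P_T)\big),
\end{equation}
and Theorem~\ref{thm:lower} shows that all four terms are needed. For example, let $a=1$, $P_T=1$, and let every delay equal $T^{2/3}$. Then \eqref{eq:old1} and \eqref{eq:old2} exceed $T$, the gradient-based bounds of \cite{wan,qiu} give $T^{5/6}$, and \eqref{eq:new} gives $T^{2/3}$. The last rate cannot be improved even without delay. Theorem~\ref{thm:two} improves \eqref{eq:old2} as well. These gains come with a higher power of the dimension and a much higher computational cost than gradient descent.

The learner maintains a work function, perturbs it by a Gaussian linear term, and explores an ellipsoid that matches the spread of the perturbed minimizer. The main step is to bound the error caused by a whole block of stale decisions by a small fraction of the regret of that same block. A log-determinant rule for the Gaussian covariance makes this possible at the statistically optimal rate. Several ingredients come from earlier work. The mean of the perturbed minimizer is a Gaussian version of the functional Steiner point \cite{sellke} and of the perturbed leader \cite{kv}, and stability through likelihood ratios appears in \cite{abernethy}. Using curvature to pay for exploration follows \cite{bel,lg}. Interleaved learners, blocked updates, and threshold-triggered updates are used in \cite{wo}, \cite{wan}, and \cite{qiu}, respectively. The expected empirical CVaR is used as a convex surrogate in \cite{levy,distributed}.

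Section~\ref{sec:prelim} formulates the problem. Sections~\ref{sec:one} and~\ref{sec:two} treat one- and two-point feedback. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. All lemmas are proved in the Appendix.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The unit ball and sphere are $\B$ and $\mathbb S^{d-1}$, and $\oplus$ is the Minkowski sum. In the statements and proofs, $\mathcal O$ and $\Omega$ hide absolute constants, while $\tO$ also hides polynomials in the dimension $d$, the inverse inradius $1/r$, and $\ln(2T/\gamma)$, where $\gamma$ is the failure probability.

\section{Preliminaries and problem statements}\label{sec:prelim}
The decision set $\X\subset\mathbb R^d$ is compact and convex, has diameter $D_x$, and contains $r\B$ for some $r>0$. In slot $t\in\{1,\dots,T\}$, decision $x$ has the random cost $J_t(x,\xi)$.

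\subsection{CVaR}
For a risk level $\alpha\in(0,1]$, the objective in slot $t$ is
\begin{equation}\label{eq:cvar}
C_t(x)=\inf_{z\in\mathbb R}\Big\{z+\frac1\alpha\E\big[(J_t(x,\xi)-z)_+\big]\Big\}.
\end{equation}
A query at $x$ returns $J_t(x,\xi_t^i)$ for $m_t\ge1$ fresh i.i.d.\ samples $\xi_t^i$. Let $\hat C_t(x)$ be the value of \eqref{eq:cvar} under their empirical distribution. The sampling schedule enters our results through
\[
s_t=\min\{1,(\alpha m_t)^{-1/2}\},\qquad S_T=\sum_{t=1}^Ts_t.
\]
The sampling requirement of \cite{source} is $\sum_tm_t^{-1/2}\le cT^{1-a/2}$. It implies $S_T\le c\,\alpha^{-1/2}T^{1-a/2}$.

\subsection{Delay model}
The values queried in slot $t$ form a packet, which reaches the learner at the end of slot $t+d_t$ for an integer $d_t\ge0$. A packet carries its generation time. Packets may overtake each other and may arrive after slot $T$. The costs, delays, and batch sizes are fixed before learning starts. Random delays that are independent of the samples and of the learner's randomness are covered by conditioning on them. For an integer $b\ge1$, we call slot $t$ \emph{on time} if $d_t\le b$, and we let $N_b$ be the number of the remaining slots.

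\subsection{Problem statement}
\begin{assumption}\label{ass:delay}
The delays satisfy $\max_td_t\le\bar d$ and $\sum_td_t\le D$, where $\bar d\ge1$ is an integer.
\end{assumption}
\begin{assumption}\label{ass:loss}
For all $t$ and $\xi$, the function $J_t(\cdot,\xi)$ is convex and $L_0$-Lipschitz on $\X$, and $|J_t|\le U$.
\end{assumption}
These are the assumptions of \cite{source}, as one may take $D=\bar dT$. We divide the decisions by $D_x$ and the costs by $\max\{U,L_0D_x\}$, and so assume from now on that $D_x=L_0=U=1$. Then $r\le1/2$, and $\|x\|\le1$ on $\X$.

Fix minimizers $x_t^*$ of $C_t$ over $\X$, and let $P_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. As in \cite{source}, the tuning may use a bound $P\in[P_T,T]$. A one-point learner plays $\hat x_t$, and a two-point learner plays $\hat x_t^1$ and $\hat x_t^2$. Their dynamic regrets are
\[
\DR_1(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-C_t(x_t^*)\big),\qquad
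\DR_2(T)=\sum_{t=1}^T\Big(\frac{C_t(\hat x_t^1)+C_t(\hat x_t^2)}2-C_t(x_t^*)\Big).
\]
Each summand lies in $[0,1]$. The cost of delay will turn out to be
\[
\Delta_T=\min\big\{\bar d(1+P),\ \sqrt{D(1+P)},\ T\big\}.
\]

\section{One-point risk-averse learning}\label{sec:one}
We begin with two lemmas on which the algorithm is built. The first replaces CVaR by the function that a batch estimates without bias. Define
\[
f_t(x)=\E[\hat C_t(x)],\qquad h_t(x)=f_t(x)-\min_{y\in\X}f_t(y).
\]
The bias bound below is, up to a constant, that of \cite[Proposition~1]{levy}.

\begin{lemma}\label{lem:batch}
The function $h_t:\X\to[0,1]$ is convex and $1$-Lipschitz. For all $x\in\X$, we have $\E|\hat C_t(x)-C_t(x)|\le2s_t$ and $0\le C_t(x)-f_t(x)\le2s_t$. Consequently,
\[
h_t(x_t^*)\le2s_t,\qquad C_t(x)-C_t(x_t^*)\le h_t(x)+2s_t.
\]
\end{lemma}

The second lemma turns averages over a ball into a global lower bound on a convex function. Throughout, $\omega$ is uniform on $\B$ and $z$ is uniform on $\mathbb S^{d-1}$. For a pair $G=(g,M)$ of a vector and a symmetric matrix, let $\|G\|=\|g\|+\|M\|$.

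\begin{lemma}\label{lem:minorant}
Let $H\ge0$ be convex and Lipschitz on a convex set containing $\B$. Let $R=\E H(z)$, and define the \emph{moments} $G=(g,M)$ of $H$ by $g=\E\nabla H(\omega)$ and $M=\E[\nabla H(\omega)\omega^\top]$. Then
\begin{equation}\label{eq:stokes}
g=d\,\E[H(z)z],\qquad M=d\,\E[H(z)zz^\top]-\E[H(\omega)]I.
\end{equation}
Moreover, $H(0)\le\E H(\omega)\le R$, $\tr M\ge0$, and $\|G\|\le2dR$. For every $v$ in the domain of $H$,
\begin{equation}\label{eq:minorant}
H(v)\ge R+\ip gv+\|Mv\|-3\tr M.
\end{equation}
\end{lemma}

\subsection{Algorithm}
The inputs are an integer $b\ge1$, a confidence parameter $\gamma\in(0,1)$, a rate $\eta\in[1/T,1]$, and a radius $\delta\in[r/T,r]$. Let $\X^\delta=(1-\delta/r)\X$, so that $\X^\delta\oplus\delta\B\subseteq\X$. Set
\begin{equation}\label{eq:parameters}
\rho=100d\ln\frac{4dT}{r\gamma},\quad
\lambda=\frac\eta{\rho^4},\quad
\Gamma=\frac{\rho^5}\lambda,\quad
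\tau=\rho^7\Gamma,\quad
\sigma_0=2\rho^5b,\quad
\sigma_1=\sigma_0+\frac\tau\delta.
\end{equation}
We will use $\rho\ge200d$ and $2e^{-\rho/2}\le\delta^2/T$. The powers of $\rho$ have not been optimized.

\emph{Frames and epochs.} Cut the horizon into \emph{frames} of $b$ consecutive slots; the last one may be shorter. One copy of the learner acts in the odd frames and another in the even frames. Thus, when a copy begins a frame, it holds the packets of all its earlier on-time slots. Each copy groups its frames into \emph{epochs}, during which its sampling distribution stays fixed. Its state is a continuous work function $W:\X^\delta\to\mathbb R$, initially zero.

\emph{Exploration ellipsoid.} Let
\[
V_W(\theta)=\max_{y\in\X^\delta}\{\ip\theta y-W(y)\}.
\]
This function is convex and $1$-Lipschitz. For almost every $\theta$, the maximizer $u(\theta)$ is unique and equals $\nabla V_W(\theta)$. At the start of an epoch, the copy selects a matrix $\Sigma$ that attains
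\begin{equation}\label{eq:potential}
\Phi(W)=\min_{\Sigma\succeq\sigma_0^2I}\Big\{\E_{\theta\sim\mathcal N(0,\Sigma)}V_W(\theta)
+\tau\Big(\tr\frac\Sigma{\sigma_1^2}-\ln\det\frac\Sigma{\sigma_1^2}\Big)\Big\}.
\end{equation}
With $\theta\sim\mathcal N(0,\Sigma)$ and $u=u(\theta)$, define
\begin{equation}\label{eq:center}
x=\E u,\qquad w(\phi)=\E|\ip\phi{u-x}|+\delta\|\phi\|.
\end{equation}
Expectations involving $u$ are always over $\theta$ alone. By John's theorem \cite{john}, every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. Since $w$ is a norm, the copy can select a symmetric positive definite $A$ with
\begin{equation}\label{eq:john}
3d\|A\phi\|\le w(\phi)\le3d^{3/2}\|A\phi\|\qquad\text{for all }\phi\in\mathbb R^d.
\end{equation}
Ties in these selections are broken by a fixed measurable rule.

\emph{Queries and estimates.} In each slot $t$ of the epoch, the copy tosses a fair coin. It draws $z_t$ uniformly from $\mathbb S^{d-1}$ on heads and from $\B$ on tails, and plays $\hat x_t=x+Az_t$. It sets $Y_t=\hat C_t(\hat x_t)$ if the slot is on time and $Y_t=0$ otherwise. In view of \eqref{eq:stokes}, it uses
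\begin{equation}\label{eq:estimator}
\hat G_t=\begin{cases}(2dY_tz_t,\ 2dY_tz_tz_t^\top)&\text{on heads},\\(0,\ -2Y_tI)&\text{on tails}.\end{cases}
\end{equation}
Let $n$ be the number of slots played so far in the epoch, and let $\hat G$ and $Q$ be the sums of $\hat G_t$ and $Y_t^2$ over these slots. Before starting another frame, the copy closes the epoch if
\begin{equation}\label{eq:test}
\|\hat G\|+\varepsilon+\delta n\ge\Gamma,\qquad\text{where }\varepsilon=\rho^2(\lambda Q+1/\lambda).
\end{equation}

\emph{Update.} For $G=(g,M)$ and $y\in\mathbb R^d$, write
\[
q_G(y)=\ip g{A^{-1}(y-x)}+\|MA^{-1}(y-x)\|.
\]
When the epoch closes, the copy forms a lower confidence function and its smallest Lipschitz majorant,
\begin{equation}\label{eq:loss}
\ell^0(y)=q_{\hat G}(y)-\varepsilon\|A^{-1}(y-x)\|,\qquad
\ell(y)=\sup_{e\in\mathbb R^d}\{\ell^0(y+e)-\rho^{-5}\|e\|_\Sigma\}.
\end{equation}
If the supremum is infinite, it takes $\ell=0$; this does not occur on the event used in the analysis. The new work function is
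\begin{equation}\label{eq:update}
W^+(y)=\min_{y'\in\X^\delta}\{W(y')+\ell(y')+\rho\sigma_1\|y-y'\|\}.
\end{equation}
Algorithm~\ref{alg:one} collects these steps.

\begin{algorithm}[t]
\caption{One-point risk-averse learning (one of the two copies)}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $T$, $b$, $\gamma$, $\eta$, $\delta$
\STATE Set $W=0$ and open an epoch with $(\Sigma,x,A)$ from \eqref{eq:potential}--\eqref{eq:john}
\FOR{each frame of this copy}
\IF{the current epoch is nonempty and \eqref{eq:test} holds}
\STATE Form $\ell$ by \eqref{eq:loss} and replace $W$ by $W^+$ from \eqref{eq:update}
\STATE Open a new epoch with $(\Sigma,x,A)$ from \eqref{eq:potential}--\eqref{eq:john}
\ENDIF
\STATE In each slot $t$ of the frame, draw $z_t$, play $\hat x_t=x+Az_t$, and query $m_t$ samples
\STATE By the end of the following frame, compute $Y_t$ and $\hat G_t$ for these slots
\ENDFOR
\end{algorithmic}
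\end{algorithm}

\subsection{Regret analysis}
The next lemma records the geometry of an epoch. Its last claim is the purpose of the rule \eqref{eq:potential}. It says that the Gaussian perturbation dominates two kinds of slopes: those too small to trigger \eqref{eq:test}, and those that can accumulate during a single frame.

\begin{lemma}\label{lem:geometry}
For every continuous $W$, the minimum in \eqref{eq:potential} is attained, and the following claims hold:
\begin{enumerate}
\item $\Sigma\preceq\sigma_1^2I$;
\item $x+A\B\subseteq\X$ and $\E\|A^{-1}(u-x)\|\le4d^2$;
\item $\|\phi\|_{\Sigma^{-1}}\le\frac12\rho^{-5}\min\{\|A\phi\|/\Gamma,\ \|\phi\|/b\}$ for all $\phi\in\mathbb R^d$.
\end{enumerate}
\end{lemma}

The following lemma bounds the error of one update by the variation of $\ell$ over the exploration ellipsoid. The length of the epoch does not appear.

\begin{lemma}\label{lem:step}
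Let $K>0$, and suppose that $\ell:\mathbb R^d\to\mathbb R$ satisfies
\[
|\ell(y)-\ell(y')|\le\min\{\rho^{-5}\|y-y'\|_\Sigma,\ K\|A^{-1}(y-y')\|\}\qquad\text{for all }y,y'.
\]
Then the update \eqref{eq:update} satisfies $\E\ell(u)\le\Phi(W)-\Phi(W^+)+K/\rho+\sigma_1\delta/T$.
\end{lemma}

Let $\mathcal F_t$ be generated by all coins, directions, and samples drawn up to slot $t$, whether or not their packets have arrived. The pair $(x,A)$ used in slot $t$ is $\mathcal F_{t-1}$-measurable. In every on-time slot,
\begin{equation}\label{eq:feedback}
|Y_t|\le2,\qquad \E[Y_t\mid\mathcal F_{t-1},\text{coin},z_t]=h_t(x+Az_t)+c_t,
\end{equation}
for an $\mathcal F_{t-1}$-measurable $c_t$. For Algorithm~\ref{alg:one}, $c_t=\min f_t$.

\begin{lemma}\label{lem:conc}
Each of the following claims holds with probability at least $1-\gamma/3$.
\begin{enumerate}
\item Suppose that \eqref{eq:feedback} holds. Then, after every frame of every epoch, $\|\hat G-G\|\le\varepsilon$. Here $G$ denotes the moments of $v\mapsto\sum_th_t(x+Av)$, with the sum taken over the on-time slots played so far in that epoch.
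\item For a given adapted sequence $X_t\in[0,1]$, we have $\sum_tX_t\le2\sum_t\E[X_t\mid\mathcal F_{t-1}]+\ln(3/\gamma)$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass:loss} hold, let $P_T\le P\le T$, and let $b\ge1$ be an integer. Select
\[
\eta=\frac\delta r=\min\Big\{1,\ \max\Big\{\Big(\frac{\rho^{17}}T\Big)^{1/2},\Big(\frac{\rho^{17}P}{rT}\Big)^{1/3}\Big\}\Big\}.
\]
Then, with probability at least $1-\gamma$, Algorithm~\ref{alg:one} satisfies
\begin{equation}\label{eq:main}
\DR_1(T)=\mathcal O\Big(S_T+\rho^{17/2}\sqrt T+\rho^{17/3}T^{2/3}(P/r)^{1/3}+\rho^6b(1+P)+N_b\Big).
\end{equation}
If Assumption~\ref{ass:delay} also holds and $b=\min\{\bar d,1+\lfloor\sqrt{D/(1+P)}\rfloor\}$, then
\begin{equation}\label{eq:main2}
\DR_1(T)=\tO\big(S_T+\sqrt T+T^{2/3}P^{1/3}+\Delta_T\big).
\end{equation}
\end{theorem}

\textit{Proof.}
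We work on the event in claim 1 of Lemma~\ref{lem:conc}. Up to \eqref{eq:master}, the argument applies to all admissible $\eta$ and $\delta$ and to any feedback satisfying \eqref{eq:feedback}.

Fix one copy, and number its epochs $j=1,\dots,L$. For the analysis, apply \eqref{eq:loss} and \eqref{eq:update} to the last epoch too, so that the work functions are $W_1=0,\dots,W_{L+1}$. A subscript $j$ refers to the completed epoch $j$; we omit it from $\Sigma,u,x,A$. Let $I_j$ be the set of on-time slots of the epoch. Define
\[
H_j(v)=\sum_{t\in I_j}h_t(x+Av),\qquad R_j=\E H_j(z).
\]
Let $G_j=(g_j,M_j)$ be the moments of $H_j$, and let $q_j=q_{G_j}$.

We first compare $\ell_j$ with $q_j$. Write $G_j=G'+G''$, where $G''=(g'',M'')$ comes from the last frame of the epoch and $G'=(g',M')$ from the earlier frames. Either there are no earlier frames, or the test \eqref{eq:test} failed just before the last frame. In both cases,
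\begin{equation}\label{eq:prefix}
\|G'\|\le\Gamma,\qquad n_j\le\Gamma/\delta+b\le\sigma_1.
\end{equation}
The function $q_j$ is a maximum of affine functions whose slopes are $\phi'+\phi''$, where
\[
\phi'=A^{-1}(g'+M'\kappa),\qquad\phi''=A^{-1}(g''+M''\kappa),\qquad\kappa\in\B.
\]
By \eqref{eq:prefix}, $\|A\phi'\|\le\Gamma$. By the definition of the moments,
\[
\phi''=\E\Big[(1+\ip\kappa\omega)\sum_t\nabla h_t(x+A\omega)\Big],
\]
with at most $b$ terms in the sum. The weight is nonnegative and has mean one, so $\|\phi''\|\le b$. Claim 3 of Lemma~\ref{lem:geometry} gives $\|\phi'+\phi''\|_{\Sigma^{-1}}\le\rho^{-5}$. Hence $q_j$ is $\rho^{-5}$-Lipschitz for $\|\cdot\|_\Sigma$. Since $\|\hat G_j-G_j\|\le\varepsilon_j$, we have $\ell_j^0\le q_j$ on $\mathbb R^d$, and therefore
\begin{equation}\label{eq:sandwich}
q_j(y)-2\varepsilon_j\|A^{-1}(y-x)\|\le\ell_j^0(y)\le\ell_j(y)\le q_j(y).
\end{equation}
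In particular, $\ell_j$ is finite. By construction it is $\rho^{-5}$-Lipschitz for $\|\cdot\|_\Sigma$. As a supremum of translates of $\ell_j^0$, it also inherits the Lipschitz bound of $\ell_j^0$. Thus Lemma~\ref{lem:step} applies with
\begin{equation}\label{eq:K}
K_j=\|\hat G_j\|+\varepsilon_j\le2dR_j+2\varepsilon_j,
\end{equation}
where the inequality uses $H_j\ge0$ and Lemma~\ref{lem:minorant}.

We next show that the spread of $u$ pays for the term $3\tr M_j$ in \eqref{eq:minorant}. Let $e$ be a unit eigenvector for the largest eigenvalue of $M_j$, and set
\[
\phi=A^{-1}M_je=\E\Big[\ip e\omega\sum_{t\in I_j}\nabla h_t(x+A\omega)\Big].
\]
Then $\|A\phi\|\ge\tr M_j/d$ and $\|\phi\|\le n_j$. Using $\E u=x$ and \eqref{eq:john}, we obtain
\[
\E q_j(u)=\E\|M_jA^{-1}(u-x)\|\ge\E|\ip\phi{u-x}|=w(\phi)-\delta\|\phi\|\ge3\tr M_j-\delta n_j.
\]
Combine this with \eqref{eq:minorant} at $v=A^{-1}(y-x)$, then with \eqref{eq:sandwich} and claim 2 of Lemma~\ref{lem:geometry}. For every $y\in\X$,
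\begin{align}
R_j-\sum_{t\in I_j}h_t(y)&\le\E q_j(u)-q_j(y)+\delta n_j\nonumber\\
&\le\E\ell_j(u)-\ell_j(y)+8d^2\varepsilon_j+\delta n_j\nonumber\\
&\le\Phi(W_j)-\Phi(W_{j+1})-\ell_j(y)+\frac{R_j}{100}+9d^2\varepsilon_j+\delta n_j+\frac{\sigma_1\delta}T.\label{eq:epoch}
\end{align}
The last inequality follows from Lemma~\ref{lem:step}, \eqref{eq:K}, and $\rho\ge200d$.

We now choose the comparators. Let $t_j$ be the first slot of epoch $j$, and let $y_j=(1-\delta/r)x_{t_j}^*\in\X^\delta$. The time spans of the epochs of one copy are disjoint. Hence $\sum_{j<L}\|y_{j+1}-y_j\|\le P$, and Lemma~\ref{lem:batch} and \eqref{eq:prefix} give
\begin{equation}\label{eq:comparator}
\sum_j\sum_{t\in I_j}h_t(y_j)\le2\sum_j\sum_{t\in I_j}s_t+\frac{\delta T}r+\sigma_1P.
\end{equation}
The penalty in \eqref{eq:potential} is nonnegative, and $\E V_W(\theta)\ge V_W(0)=-\min W$. Iterating \eqref{eq:update} along $y_1,\dots,y_L$ therefore yields
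\begin{equation}\label{eq:end}
-\Phi(W_{L+1})\le\min W_{L+1}\le\sum_j\ell_j(y_j)+\rho\sigma_1P.
\end{equation}
Taking $\Sigma=\sigma_0^2I$ in \eqref{eq:potential}, and using $\sigma_1/\sigma_0\le\rho^{11}T^2/r$, we also have
\begin{equation}\label{eq:start}
\Phi(W_1)\le\sigma_0\sqrt d+\tau d\big(1+2\ln(\sigma_1/\sigma_0)\big)=\mathcal O(\rho\sigma_0+\rho\tau).
\end{equation}

It remains to sum the confidence radii. Every epoch $j<L$ passed the test \eqref{eq:test}, so \eqref{eq:K} gives $\Gamma\le2dR_j+2\varepsilon_j+\delta n_j$. Substituting this into $\varepsilon_j=\rho^2\lambda Q_j+\rho^{-3}\Gamma$ and rearranging, we get
\[
\varepsilon_j\le2\rho^2\lambda Q_j+2\rho^{-3}(2dR_j+\delta n_j),\qquad j<L.
\]
For $j=L$ we use the definition of $\varepsilon_L$. Since $9d^2\le\rho^2/1000$ and $\rho^4\lambda=\eta$,
\begin{equation}\label{eq:radii}
9d^2\sum_j\varepsilon_j\le\frac\eta{500}\sum_jQ_j+\frac1{500}\sum_jR_j+\delta T+\frac{\rho^8}\eta.
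\end{equation}

Sum \eqref{eq:epoch} with $y=y_j$, insert \eqref{eq:comparator}--\eqref{eq:radii}, and add the results for the two copies. Let $R$ be the sum of all $R_j$ of both copies. The right-hand side contains $R$ with coefficient $1/100+1/500$. Moving this term to the left and using $\tau=\rho^{16}/\eta$, we obtain
\begin{equation}\label{eq:master}
R\le3S_T+\frac\eta{400}\sum_{t=1}^TY_t^2
+\mathcal O\Big(\frac{\delta T}r+\frac{\rho^{17}}\eta\Big(1+\frac P\delta\Big)+\rho^6b(1+P)\Big).
\end{equation}

Finally, let $\bar h_t=\E_zh_t(x+Az)$, where $(x,A)$ is the pair used in slot $t$. Then $R$ is the sum of $\bar h_t$ over the on-time slots, and $\E[h_t(\hat x_t)\mid\mathcal F_{t-1}]\le\bar h_t$ by Lemma~\ref{lem:minorant}. By Lemma~\ref{lem:batch} and claim 2 of Lemma~\ref{lem:conc}, outside a further event of probability $\gamma/3$,
\begin{equation}\label{eq:realized}
\DR_1(T)\le2R+\ln(3/\gamma)+2S_T+N_b.
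\end{equation}
With one-point feedback, $Y_t^2\le1$. If $\eta<1$, the choice of $\eta$ and $\delta$ makes each of $\delta T/r$, $\rho^{17}/\eta$, and $\rho^{17}P/(\eta\delta)$ at most $\eta T$. Then \eqref{eq:master} and \eqref{eq:realized} give \eqref{eq:main}. If $\eta=1$, then \eqref{eq:main} follows from $\DR_1(T)\le T$.

For the stated $b$, we have $b(1+P)\le\min\{\bar d(1+P),\sqrt{D(1+P)}+1+P\}$. Either $b=\bar d$ and $N_b=0$, or $b^2\ge D/(1+P)$ and $N_b\le D/b\le b(1+P)$. Since $1+P\le\sqrt T+T^{2/3}P^{1/3}$ and $\DR_1(T)\le T$, this proves \eqref{eq:main2}.
\hfill$\blacksquare$

\begin{remark}
Under the sampling requirement of \cite{source}, with $c$ and $\alpha$ fixed and $P=P_T$, Theorem~\ref{thm:one} gives \eqref{eq:new}. Both cases of \cite[Theorem~1]{source} are of order at least $T^{1-\min\{1,a\}/4}\sqrt{1+\bar dP}+\bar d$. Since $\Delta_T\le\bar d+\sqrt{T\bar dP}$, the bound \eqref{eq:main2} is smaller by a positive power of $T$ for every $a\in(0,2)$, apart from the additive $\bar d$ common to both. The sampling term in \eqref{eq:main} has no dimensional or logarithmic factor.
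\end{remark}

\begin{remark}
There is no conflict with the lower bound $\Omega(\sqrt{\bar dT(1+P)})$ of \cite{wan}, whose comparators need not be per-round minimizers. In \eqref{eq:K}, the update error is charged to the excess over the per-round minimum. In \eqref{eq:comparator}, we use that our comparator has almost no such excess.
\end{remark}

\begin{remark}
Knowledge of $\bar d$ is not needed for \eqref{eq:new}. Start with $b=1$, and restart with $b$ doubled as soon as a packet of the current run is found not to be on time. The restart times depend only on the delays. There are $\mathcal O(\ln 2T)$ runs, each with $b\le2\bar d$ and at most $b+1$ late slots. It suffices to apply \eqref{eq:main} to each run, padded with zero costs, and to take a union bound.
\end{remark}

\section{Two-point risk-averse learning}\label{sec:two}
A second query cancels the common level of the two observed values. The term $\sum_tY_t^2$ in \eqref{eq:master} is then controlled by the regret itself.

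\subsection{Algorithm}
The two-point algorithm is Algorithm~\ref{alg:one} with one change. In slot $t$ it plays $\hat x_t^1=x+Az_t$ and $\hat x_t^2=x$, draws $m_t$ samples at each action, and sets
\[
Y_t=\hat C_t(\hat x_t^1)-\hat C_t(\hat x_t^2)
\]
if the slot is on time. The two batches travel in one packet. They may be independent or may share their samples.

\subsection{Regret analysis}
\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass:loss} hold, let $P_T\le P\le T$, and let $b\ge1$ be an integer. Select $\eta=1$ and $\delta=r\min\{1,\max\{1/T,(\rho^{17}P/(rT))^{1/2}\}\}$. Then, with probability at least $1-\gamma$,
\begin{equation}\label{eq:two}
\DR_2(T)=\mathcal O\big(S_T+\rho^{17}+\rho^{17/2}\sqrt{TP/r}+\rho^6b(1+P)+N_b\big).
\end{equation}
Under Assumption~\ref{ass:delay}, the choice of $b$ in Theorem~\ref{thm:one} gives $\DR_2(T)=\tO(1+S_T+\sqrt{TP}+\Delta_T)$.
\end{theorem}

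\textit{Proof.}
Condition \eqref{eq:feedback} holds with $c_t=-h_t(x)$. Hence \eqref{eq:master} holds with probability at least $1-\gamma/3$. In an on-time slot, Lemmas~\ref{lem:batch} and~\ref{lem:minorant} give, conditionally on $\mathcal F_{t-1}$,
\[
\E|Y_t|\le\E|C_t(\hat x_t^1)-C_t(x)|+4s_t
\le\E|h_t(\hat x_t^1)-h_t(x)|+6s_t\le2\bar h_t+6s_t.
\]
Since $Y_t^2\le2|Y_t|$, claim 2 of Lemma~\ref{lem:conc} with $X_t=Y_t^2/4$ shows that
\[
\sum_tY_t^2\le8R+24S_T+4\ln(3/\gamma)
\]
with probability at least $1-\gamma/3$. Substituting this into \eqref{eq:master} and moving $R/50$ to the left yields
\[
R=\mathcal O\big(S_T+\delta T/r+\rho^{17}(1+P/\delta)+\rho^6b(1+P)\big).
\]
Because $h_t(x)\le\bar h_t$, the bound \eqref{eq:realized} also holds for $\DR_2(T)$ with probability at least $1-\gamma/3$. A union bound and the choice of $\delta$ prove \eqref{eq:two} when $\delta<r$. When $\delta=r$, it follows from $\DR_2(T)\le T$. The last claim follows as in Theorem~\ref{thm:one}, using $P\le\sqrt{TP}$.
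\hfill$\blacksquare$

\begin{remark}
Under the sampling requirement of \cite{source}, Theorem~\ref{thm:two} replaces \eqref{eq:old2} by $\tO(T^{1-a/2}+\sqrt{TP_T}+\bar d(1+P_T))$. By Theorem~\ref{thm:lower} below, it is optimal whenever $\sqrt{TP}=\tO(1+S_T+\Delta_T)$, for example when $m_t=\lceil T^a\rceil$ and $P\le T^{1-a}$. Outside this range, we do not claim that the term $\sqrt{TP}$ is necessary.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We now match each term of \eqref{eq:main2}. The sampling term needs the most care, since the hard instances must keep the optimal decision fixed. We obtain it by moment matching, a method familiar from the estimation of nonsmooth functionals \cite{cailow}. The other constructions use the standard device of independent segments, as in \cite{besbes,wan}.

\begin{theorem}\label{thm:lower}
Let $\X=\frac12\B$. Fix $\alpha\in(0,1)$, batch sizes $m_t$, a bound $P\in[0,T]$, an integer $\bar d\ge1$, and $D\ge0$. For every one-point algorithm, there is an instance satisfying Assumptions~\ref{ass:delay}--\ref{ass:loss} and $P_T\le P$ on which
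\[
\E\DR_1(T)=\Omega\Big(\frac{(1-\alpha)S_T}{\ln^2(2T)}+\sqrt T+T^{2/3}P^{1/3}+\Delta_T\Big).
\]
For every two-point algorithm, there is such an instance on which $\E\DR_2(T)=\Omega\big((1-\alpha)S_T/\ln^2(2T)+1+\Delta_T\big)$.
\end{theorem}

\textit{Proof.}
It suffices to bound the average regret over a random instance, separately for each term. Write $x^{(1)}\in[-\frac12,\frac12]$ for the first coordinate of $x$ and $e_1$ for the first basis vector. The first two constructions apply to both feedback models.

\emph{Sampling.} Let all delays be zero. Set $n=\lceil\log_2(2T)\rceil$ and $\mu_t=\alpha(1-\alpha)s_t/(4n)$. In slot $t$, a sample takes one of the following labels:
\begin{itemize}
\item the top label, with probability $p$ and cost $1$;
\item a middle label $i\in\{0,\dots,n\}$, each with probability $\mu_t$ and cost $\frac12-\frac in+a_ix^{(1)}$, where $a_0=\frac1{4n}$ and $a_i=\frac{(-1)^i}{2n}$ for $i\ge1$;
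\item the bottom label, with the remaining probability and cost $-1$.
\end{itemize}
Call this law $\nu_p$. It can be generated from a uniform $\xi$, and the costs satisfy Assumption~\ref{ass:loss}. Their order does not depend on $x$. For $p=p_k:=\alpha-(k+1)\mu_t$ with $k\in\{0,\dots,n\}$, the upper $\alpha$-tail consists exactly of the top label and the middle labels $0,\dots,k$. Since $\sum_{i\le k}a_i=(-1)^k/(4n)$,
\begin{equation}\label{eq:slope}
C_t(x)=\text{const}+(-1)^k\kappa_tx^{(1)},\qquad\kappa_t=\frac{(1-\alpha)s_t}{16n^2}.
\end{equation}
Under the \emph{even} hypothesis, draw $k$ independently in each slot from $\mathrm{Bin}(n,\frac12)$ conditioned to be even. Define the \emph{odd} hypothesis likewise. By \eqref{eq:slope}, every resulting instance has $P_T=0$.

Reveal to the learner the labels of $N=2m_t$ samples in each slot, which determine all its observations. The laws of these labels under the two hypotheses differ by
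\begin{equation}\label{eq:difference}
2^{1-n}\sum_{k=0}^n(-1)^k\binom nk\nu_{p_k}^{\otimes N}.
\end{equation}
For $p\in[p_n,p_0]$, the top and bottom probabilities are at least $\alpha/2$ and $(1-\alpha)/2$. Hence the score $\psi=\partial_p\nu_p/\nu_p$ has mean zero and variance at most $\mathcal I=2/(\alpha(1-\alpha))$ under $\nu_p$. As $\nu_p$ is affine in $p$, the derivative $\partial_p^n\nu_p^{\otimes N}$ has density $n!\sum_{|B|=n}\prod_{i\in B}\psi_i$ with respect to $\nu_p^{\otimes N}$. Here $B\subseteq\{1,\dots,N\}$, and $\psi_i$ is the score of the $i$th label. The summands are orthogonal, so
\[
\|\partial_p^n\nu_p^{\otimes N}\|_1\le n!\binom Nn^{1/2}\mathcal I^{n/2}\le(nN\mathcal I)^{n/2}.
\]
The sum in \eqref{eq:difference} is an $n$th finite difference with step $\mu_t$, and $\mu_t^2nN\mathcal I\le1$. Thus \eqref{eq:difference} has $\ell_1$ norm at most $2^{1-n}$. Over all slots, the total variation distance between the hypotheses is at most $T2^{-n}\le\frac12$.

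The regret of an action $x$ in slot $t$ is $\kappa_t(\frac12+x^{(1)})$ under the even hypothesis and $\kappa_t(\frac12-x^{(1)})$ under the odd one. The two expectations therefore sum to at least $\kappa_t/2$. One of the hypotheses has expected regret at least $(1-\alpha)S_T/(64n^2)$.

\emph{Delay.} Take $k=\min\{T,1+\lfloor P\rfloor\}\ge(1+P)/2$ consecutive segments of length
\[
l=\min\{\bar d+1,\ \lfloor T/k\rfloor,\ 1+\lfloor\sqrt{D/k}\rfloor\}.
\]
On each segment use the cost $\pm x^{(1)}$ with an independent uniform sign, and deliver all its packets at the end of its last slot. Any remaining slots repeat the last cost without delay. The delays are at most $l-1\le\bar d$, their sum is $kl(l-1)/2\le k(l-1)^2\le D$, and $P_T\le k-1\le P$. The actions in a segment are independent of its sign. Hence the expected regret is at least $kl/2\ge\max\{\frac12,\Delta_T/4\}$.

\emph{One-point feedback.} Let all delays be zero. Set $l=\min\{T,\lceil(T/P)^{2/3}\rceil\}$, with $l=T$ if $P=0$, and let $\epsilon=1/(8\sqrt l)$. On each of $\lfloor T/l\rfloor$ segments of length $l$, draw an independent uniform sign $\upsilon$ and let
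\[
J_t(x,\xi)=\tfrac12|x^{(1)}-\epsilon\upsilon|+o_t.
\]
Any remaining slots keep the last sign. The offsets $o_t$ are drawn in advance, independently, with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. The cost does not depend on $\xi$, so a batch reveals a single number. The minimizers $\epsilon\upsilon e_1$ have path length zero if $l=T$, and at most $2\epsilon T/l\le P$ otherwise.

The square root of the offset density has a derivative of squared $L^2$ norm $\pi^2$. Changing the sign shifts an observation by at most $\epsilon$, so its two conditional laws have Hellinger affinity at least $1-\pi^2\epsilon^2/2$. Over a segment, the affinity is at least $(1-\pi^2\epsilon^2/2)^l\ge1-\pi^2/128$. The total variation distance is therefore at most $\pi/8<\frac12$. At every action, the regrets under the two signs sum to at least $\epsilon$. Each slot of a segment thus contributes at least $\epsilon/4$ in expectation. The segments cover at least $T/2$ slots, and the total is at least $T/(64\sqrt l)=\Omega(\sqrt T+T^{2/3}P^{1/3})$.
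\hfill$\blacksquare$

\begin{remark}
Taking $\gamma=1/(2T)$ turns Theorem~\ref{thm:one} into a bound in expectation. For each fixed $\alpha\in(0,1)$ and every sampling schedule, the minimax one-point regret on the ball is therefore $S_T+\sqrt T+T^{2/3}P^{1/3}+\Delta_T$, up to factors polynomial in $d$ and $\ln 2T$. In particular, bounded batch sizes force regret of order at least $T/\ln^2(2T)$ even when the optimal decision never moves.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We characterized the dynamic regret of one-point CVaR learning jointly in the horizon, the sampling schedule, the path length, the maximum delay, and the total delay. Sampling, bandit feedback, and delay contribute separate additive terms, and a delay of at most $\bar d$ costs $\tO(\bar d(1+P))$. The same method improves the two-point guarantee, which we showed to be tight in part of the parameter range. Our results concern regret only: the algorithm treats Gaussian integrals and nonconvex optimization problems as exactly solvable, and we report no simulations. An efficient implementation, a smaller power of the dimension, and adaptation to an unknown path length remain to be studied.

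\section{Appendix}
\noindent\textit{Proof of Lemma~\ref{lem:batch}.}
CVaR is monotone and convex, and it commutes with adding constants. Hence $C_t$, $\hat C_t$, and $f_t$ are convex and $1$-Lipschitz, and $h_t\in[0,1]$. For a random variable $Z\in[-1,1]$, minimizing in \eqref{eq:cvar} gives
\[
\mathrm{CVaR}_\alpha[Z]=-1+\frac1\alpha\int_{-1}^1\min\{\alpha,\mathbb P(Z>y)\}\,dy.
\]
Fix $y$, let $p=\mathbb P(J_t(x,\xi)>y)$, and let $\hat p$ be the empirical frequency. Jensen's inequality gives $\E\min\{\alpha,\hat p\}\le\min\{\alpha,p\}$, so $f_t\le C_t$. Moreover,
\[
\E|\min\{\alpha,\hat p\}-\min\{\alpha,p\}|\le\sqrt{\alpha/m_t}.
\]
Indeed, for $p\le\alpha$ the left side is at most $\E|\hat p-p|\le\sqrt{p/m_t}$. For $p\ge\alpha$ it equals $\E(\alpha-\hat p)_+$, which is nonincreasing in $p$. Integrating over $y$ and using $|\hat C_t-C_t|\le2$, we get $\E|\hat C_t-C_t|\le2s_t$, and hence $C_t-f_t\le2s_t$. The last two claims follow from $\min f_t\le f_t(x_t^*)\le C_t(x_t^*)\le\min f_t+2s_t$.
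\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{lem:minorant}.}
The divergence theorem, applied to $H(v)e_k$ and $H(v)v_ie_k$, gives \eqref{eq:stokes}. Thus $M$ is symmetric and $\tr M=d(R-\E H(\omega))$. By convexity, $H(0)\le\E H(\omega)$ and, almost surely,
\[
\beta(\omega):=H(0)-H(\omega)+\ip{\nabla H(\omega)}\omega\ge0.
\]
Since $\E\beta=H(0)-\E H(\omega)+\tr M$, we have $\tr M\ge0$ and so $\E H(\omega)\le R$. By \eqref{eq:stokes}, $\|g\|\le dR$, and $M$ is a difference of two positive semidefinite matrices of norm at most $dR$. Hence $\|G\|\le2dR$.

The tangent inequality at $\omega$ reads $H(v)\ge H(0)+\ip{\nabla H(\omega)}v-\beta(\omega)$. For $\kappa\in\B$, average it with the weight $1+\ip\kappa\omega\in[0,2]$, which has mean one. This gives
\[
H(v)\ge H(0)+\ip{g+M\kappa}v-2\E\beta\ge\E H(\omega)+\ip{g+M\kappa}v-2\tr M.
\]
Maximizing over $\kappa$ and using $\E H(\omega)=R-\tr M/d$ proves \eqref{eq:minorant}.
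\hfill$\blacksquare$

\medskip
The next two proofs use the following observation. Let $\zeta$ be a standard normal function of $\theta$. Suppose that a random variable $\chi$ and a number $k\ge0$ satisfy $\E\chi^2\le k^2$, and $|\chi|\le k$ whenever $|\zeta|\le\sqrt\rho$. Then
\begin{equation}\label{eq:truncation}
\E[\chi\ip\phi{u-x}]\le k\,w(\phi).
\end{equation}
Indeed, the event $|\zeta|\le\sqrt\rho$ contributes at most $k\E|\ip\phi{u-x}|$. Its complement has probability at most $2e^{-\rho/2}\le\delta^2$. By the Cauchy--Schwarz inequality and $\|u-x\|\le1$, it contributes at most $k\delta\|\phi\|$.

\medskip\noindent\textit{Proof of Lemma~\ref{lem:geometry}.}
The objective in \eqref{eq:potential} is continuous. It tends to infinity with $\|\Sigma\|$, because $\E V_W(\theta)\ge V_W(0)$. So the minimum is attained. Lowering an eigenvalue of $\Sigma$ that exceeds $\sigma_1^2$ to $\sigma_1^2$ preserves feasibility and strictly decreases the penalty. By Jensen's inequality, it does not increase $\E V_W(\theta)$. This proves claim 1.

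By \eqref{eq:john} and $\E u=x$,
\[
\ip\phi x+\|A\phi\|\le\ip\phi x+\E\big[\ip\phi{u-x}_+\big]+\delta\|\phi\|\le\max_{y\in\X^\delta}\ip\phi y+\delta\|\phi\|.
\]
Comparing support functions gives $x+A\B\subseteq\X^\delta\oplus\delta\B\subseteq\X$. For an independent $Z\sim\mathcal N(0,I)$,
\[
\E\|A^{-1}(u-x)\|=\sqrt{\pi/2}\,\E|\ip{A^{-1}Z}{u-x}|\le\sqrt{\pi/2}\;3d^{3/2}\,\E\|Z\|\le4d^2.
\]
This proves claim 2.

For claim 3, assume by homogeneity that $\|\phi\|_{\Sigma^{-1}}=1$. Then $\zeta=\phi^\top\Sigma^{-1}\theta$ is standard normal, and $\|\phi\|\le\sigma_1$ by claim 1. For $\epsilon\ge0$, the Gaussian vector $\theta+\epsilon\zeta\phi$ has the feasible covariance $\Sigma+(2\epsilon+\epsilon^2)\phi\phi^\top$. The right derivative of the objective at $\epsilon=0$ is therefore nonnegative. Since $V_W$ is Lipschitz, we may differentiate under the expectation, which gives
\[
0\le\E[\zeta\ip\phi{u-x}]+2\tau\|\phi\|^2/\sigma_1^2-2\tau.
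\]
Apply \eqref{eq:truncation} with $\chi=\zeta$ and $k=\sqrt\rho$, and use $\tau/\sigma_1\le\delta$. We obtain
\[
2\tau\le\sqrt\rho\,w(\phi)+2\delta\|\phi\|\le2\sqrt\rho\,w(\phi)\le6d^{3/2}\sqrt\rho\,\|A\phi\|\le\rho^2\|A\phi\|.
\]
As $\tau=\rho^7\Gamma$, this is the first bound in claim 3. The second follows from $\Sigma\succeq\sigma_0^2I$.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{lem:step}.}
Let $B=\rho^{10}\Sigma^{-1}+K^{-2}A^2$. Almost everywhere, $\|\nabla\ell\|_B^2\le2$. Hence $\nabla\ell$ lies in the convex hull of the set $\mathcal S$ of the $2d$ vectors $\pm\sqrt{2d}\,B^{-1/2}e_i$. It follows that $\ell(y)\ge\ell(u)-\max_{\phi\in\mathcal S}\ip\phi{y-u}$ for all $y$. Consequently,
\begin{align}
V_{W+\ell}(\theta)&\le-\ell(u)+\max_{\phi\in\mathcal S}\{V_W(\theta+\phi)-\ip\phi u\}\nonumber\\
&\le V_W(\theta)-\ell(u)+\sum_{\phi\in\mathcal S}\ip\phi{u(\theta+\phi)-u(\theta)}.\label{eq:bregman}
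\end{align}
The second inequality holds almost surely because convexity gives
\[
0\le V_W(\theta+\phi)-V_W(\theta)-\ip\phi{u(\theta)}\le\ip\phi{u(\theta+\phi)-u(\theta)}.
\]

Fix $\phi\in\mathcal S$. Since $\|\phi\|_B^2=2d$, we have $\mu:=\|\phi\|_{\Sigma^{-1}}\le\sqrt{2d}\,\rho^{-5}$ and $\|A\phi\|\le\sqrt{2d}\,K$. Let $\zeta=\phi^\top\Sigma^{-1}\theta/\mu$. A Gaussian change of measure gives
\[
\E\ip\phi{u(\theta+\phi)-u(\theta)}=\E[\chi\ip\phi{u-x}],\qquad\chi=e^{\mu\zeta-\mu^2/2}-1.
\]
As $\mu\sqrt\rho\le1$, we have $\E\chi^2=e^{\mu^2}-1\le2\mu^2$, and $|\chi|\le5\mu\sqrt\rho$ when $|\zeta|\le\sqrt\rho$. By \eqref{eq:truncation} and \eqref{eq:john}, the sum in \eqref{eq:bregman} has expectation at most
\[
2d\cdot5\sqrt{2d}\,\rho^{-9/2}\cdot3d^{3/2}\sqrt{2d}\,K=60d^{7/2}\rho^{-9/2}K\le K/\rho.
\]

Since $\X^\delta$ has diameter at most one, \eqref{eq:update} implies $V_{W^+}(\theta)\le V_{W+\ell}(\theta)+(\|\theta\|-\rho\sigma_1)_+$. For $Z\sim\mathcal N(0,I)$, Gaussian concentration gives $\mathbb P(\|Z\|>\sqrt d+y)\le e^{-y^2/2}$. Together with $\Sigma\preceq\sigma_1^2I$, this yields
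\[
\E(\|\theta\|-\rho\sigma_1)_+\le\sigma_1\int_{\rho-\sqrt d}^\infty e^{-y^2/2}\,dy\le\sigma_1e^{-\rho/2}\le\sigma_1\delta/T.
\]
The lemma follows by evaluating the objective of $\Phi(W^+)$ at the same matrix $\Sigma$.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{lem:conc}.}
By \eqref{eq:stokes}, \eqref{eq:estimator}, and \eqref{eq:feedback}, the conditional mean of $\hat G_t$ in an on-time slot equals the moments of $h_t(x+A\,\cdot)$. The offset $c_t$ cancels because $\E z=0$ and $d\,\E[zz^\top]=I$. In the other slots, $\hat G_t=0$.

Let $Z_t$ be a fixed entry of $\hat G_t$ or its negative. Then $|\lambda Z_t|\le4d\lambda\le\frac12$. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, the process
\[
\exp\Big(\sum_t\big(\lambda Z_t-\lambda\E[Z_t\mid\mathcal F_{t-1}]-\lambda^2Z_t^2\big)\Big),
\]
with the sum running over the slots of one copy from a fixed frame onward, is a nonnegative supermartingale. Apply the maximal inequality, and take a union bound over at most $T$ starting frames, $2d^2$ entries, and two signs. With probability at least $1-\gamma/3$, all these partial sums satisfy
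\[
\Big|\sum_t\big(Z_t-\E[Z_t\mid\mathcal F_{t-1}]\big)\Big|\le\lambda\sum_tZ_t^2+\frac1\lambda\ln\frac{12d^2T}\gamma.
\]
The squared entries of $\hat G_t$ sum to at most $8d^2Y_t^2$, and the norm of a pair is at most the sum of its absolute entries. Hence
\[
\|\hat G-G\|\le8d^2\lambda Q+\frac{2d^2}\lambda\ln\frac{12d^2T}\gamma\le\varepsilon,
\]
which proves claim 1. For claim 2, the inequality $e^y\le1+2y$ on $[0,1]$ shows that $\exp\sum_t(X_t-2\E[X_t\mid\mathcal F_{t-1}])$ has expectation at most one. Markov's inequality completes the proof.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, vol.~2, 2000.
\bibitem{fkm} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
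\bibitem{games} Z. Wang, Y. Shen, and M. M. Zavlanos, ``Risk-averse no-regret learning in online convex games,'' in \emph{Proc. ICML}, 2022.
\bibitem{source} S. Wang, Z. Wang, S. Hirche, and K. H. Johansson, ``Risk-averse learning with delayed feedback,'' arXiv:2409.16866.
\bibitem{distributed} S. Wang, K. Huang, L. Xu, and K. H. Johansson, ``Distributed risk-averse optimization via CVaR,'' arXiv:2609.04460.
\bibitem{zhao} P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou, ``Bandit convex optimization in non-stationary environments,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{liu} X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, ``Non-stationary bandit convex optimization: A comprehensive study,'' arXiv:2506.02980.
\bibitem{rar} A. Ryabchenko, I. Attias, and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634.
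\bibitem{wan} Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang, ``Non-stationary delayed online convex optimization: From full-information to bandit setting,'' arXiv:2305.12131.
\bibitem{qiu} H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, ``Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory,'' arXiv:2602.06902.
\bibitem{yang} T. Yang, L. Zhang, R. Jin, and J. Yi, ``Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient,'' in \emph{Proc. ICML}, 2016.
\bibitem{lara} F. Lara and C. Vega, ``Delayed feedback in online non-convex optimization: A non-stationary approach with applications,'' arXiv:2412.14506.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
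\bibitem{abernethy} J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari, ``Online learning via the differential privacy lens,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{bel} S. Bubeck, R. Eldan, and Y. T. Lee, ``Kernel-based methods for bandit convex optimization,'' \emph{J. ACM}, vol.~68, 2021.
\bibitem{lg} T. Lattimore and A. Gy\"orgy, ``A second-order method for stochastic bandit convex optimisation,'' in \emph{Proc. COLT}, 2023.
\bibitem{wo} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{levy} D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford, ``Large-scale methods for distributionally robust optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, 1948.
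\bibitem{cailow} T. T. Cai and M. G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol.~39, 2011.
\bibitem{besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol.~63, 2015.
\end{thebibliography}
\end{document}
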